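# ACCURACY LOWER BOUNDS FOR AXIS-ALIGNED PROJECTIVE CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the size of an $\epsilon$-coreset for axis-aligned $(j,k,z)$-projective clustering of $n$ points in $\mathbb R^d$ depends on $\epsilon$. The known upper bound grows roughly as $\epsilon^{-2}\log n$, while the accompanying lower bounds do not grow with $1/\epsilon$. For fixed $z\ge1$, $k\ge3$, small $\epsilon$ and sufficiently large $n$, we prove lower bounds in which a power of $1/\epsilon$ multiplies both $\log n$ and a binomial coefficient in $j$ and $k$. New upper bounds identify the correct power in two regimes. In codimension $c=d-j$, the smallest exponent valid for all fixed $j$ and $k$ is $2c/(c+1)$. For fixed $j,k$ and any $d\ge2j$, the coefficient of $\log n$ is $\epsilon^{-\max\{1,2j/(j+3)\}}$. Both statements ignore powers of $\log(1/\epsilon)$. For fixed $j$ we prove a lower bound of $\Omega(k^{j+1}\epsilon^{-1}\log n)$, which outgrows the worst-case total sensitivity even at constant accuracy. Finally, for fixed $k\ge2$, $d\ge2j$ and $j\gtrsim\log(1/\epsilon)$, coresets need $j^{k-1+\max\{1,z/4\}}\epsilon^{-2}$ points up to logarithmic factors.

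## 1 INTRODUCTION

Axis-aligned projective clustering lets each cluster ignore its own set of features (Aggarwal et al., 1999). Let $1\le j<d$ and $c=d-j$. A *flat* is a set $\{y\in\mathbb R^d:y_I=a\}$ with $|I|=c$, and its distance from $x$ is $\|x_I-a\|_2$. For a query $F=(F_1,\dots,F_k)$ of $k$ flats, a fixed $z\ge1$ and a finite multiset $X$, write

$$\phi_F(x)=\min_i d(x,F_i)^z,\qquad \phi_F(X)=\sum_{x\in X}\phi_F(x).$$

An $\epsilon$-coreset is a nonnegatively weighted subset of $X$ whose cost lies in $(1\pm\epsilon)\phi_F(X)$ for every $F$. Let $\mathrm{CS}(n,\epsilon)$ be the smallest size that suffices for all inputs with at most $n$ points.

Anonymous (2027) bounded the total sensitivity $\sum_x\sup_F\phi_F(x)/\phi_F(X)$ by $(j+k)^{O_z(\min\{j,k\})}\log n$ for arbitrary real inputs. Their Theorem 9 gives coresets whose size exceeds the sensitivity bound by a factor of about $kd\epsilon^{-2}$. Their Lemmas 10, 12 and 13 show that $\log n$ and an exponential in $\min\{j,k\}$ are needed. These lower bounds are independent of $\epsilon$. They leave open whether the cost of accuracy multiplies the other factors or is merely added to them.

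We ask how far the factor $\epsilon^{-2}$ can be reduced. We show that a power of $1/\epsilon$ must multiply the other factors, and that this power is governed by the dimension and codimension of the flats.

**Our Results.** Our main result consists of three lower bounds. They also bound the number of bits in any data structure that approximates all query costs.

**Theorem 1** (Informal statements of Theorems 9–11)**.** *Let $\epsilon$ be sufficiently small and $n$ sufficiently large.*

*(a) For all integers $m,t\ge1$ with $t\le c$, $mt\le j$ and $m\le k-2$,*

$$\mathrm{CS}(n,\epsilon)\gtrsim_{m,t,z}\binom{j-mt+k-m-2}{k-m-2}\,\epsilon^{-\frac{2mt}{mt+m+2}}\log n.$$

*(b) For $k\ge3$, $\mathrm{CS}(n,\epsilon)\gtrsim_j k^{j+1}\epsilon^{-1}\log n$.*

*(c) For fixed $k\ge2$, $d\ge2j$ and $j\gtrsim_{k,z}\log(1/\epsilon)$,*

$$\mathrm{CS}(n,\epsilon)\ge\frac{j^{k-2+\max\{1,z/4\}}\,(j+\log n)}{\epsilon^2\,\mathrm{polylog}(j/\epsilon)}.$$

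Our second result shows when the exponents in (a) and (b) are optimal. Throughout, $\widetilde O$ hides only powers of $\log(1/\epsilon)$.

**Theorem 2** (Informal statement of Theorem 4)**.** *For fixed $j$, $k\ge2$ and $z$, and for $n$ sufficiently large in terms of $d$ and $\epsilon$,*

$$\mathrm{CS}(n,\epsilon)\le\widetilde O(\epsilon^{-\beta})\log n,\qquad \beta=\max\left\{1,\ \min\left\{\frac{2j}{j+3},\frac{2kc}{kc+k+1}\right\}\right\}.$$

*The hidden constants do not depend on $d$.*

| Regime | Earlier lower bound | New lower bound | Upper bound |
|---|---|---|---|
| fixed $j,k$; $d=j+1$ | $\log n$ | $\epsilon^{-1}\log n$ | matching |
| fixed $j,k$; $d\ge2j$ | $\log n$ | $\epsilon^{-\max\{1,\frac{2j}{j+3}\}}\log n$ | matching |
| fixed $j,k$; $2\le c\le\frac{j}{k-2}$ | $\log n$ | $\epsilon^{-\frac{2(k-2)c}{(k-2)c+k}}\log n$ | $\epsilon^{-\frac{2kc}{kc+k+1}}\log n$ |
| fixed $j$ | $k^{j+1}\frac{\log n}{\log k}$ | $k^{j+1}\epsilon^{-1}\log n$ | $dk^{j+2}\epsilon^{-2}\log n$ † |
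| Theorem 1(c), $z\le2$ | $j^k+j^{k-1}\log n$ | $\epsilon^{-2}(j^k+j^{k-1}\log n)$ | $dj^k\epsilon^{-2}\log n$ † |

Table 1: Coreset sizes for $j\ge2$, $k\ge3$, small $\epsilon$ and large $n$. The earlier lower bounds and the entries marked † are from Anonymous (2027). The upper bounds omit powers of $\log(jk/\epsilon)$, as does the last new lower bound. The entries marked † also omit $\log\log n$.

Both exponents in the third row tend to $2c/(c+1)$ as $k$ grows. This is therefore the best exponent that holds in codimension $c$ for all $j$ and $k$. For $c\ge2$, no single $k$ attains it, so the optimal exponent itself depends on the number of clusters.

Part (a) also applies when $j$ and $k$ grow together. For each $\delta>0$, large $j=k$ and $d\ge2j$, it gives $\Omega_{\delta,z}\big(\binom{2k}{k}\epsilon^{-2+\delta}\log n\big)$.

For fixed $j$ and large $n$, the total sensitivity is $O(k^{j+1}\log n/\log k)$ (Anonymous, 2027, Theorem 4). Part (b) shows that this saving of $\log k$ cannot carry over to coreset size. Part (c) shows that the exponent of $j$ must grow linearly with $z$. For $z\le2$ and $n$ a sufficiently large polynomial in $j/\epsilon$, it matches the sampling bound up to the factor $d$ and logarithms.

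We do not remove that factor $d$. For $j\ge4$ and $c\ge2$, we also leave open the exact exponent for a given $k$ when $c<j$ or $k=2$. Our upper bounds are existence results, and their dependence on $j$ and $k$ is not optimized.

### 1.1 Other Related Work

For point centers in unrestricted dimension, Cohen-Addad et al. (2022) proved an $\Omega(k\epsilon^{-2})$ lower bound, and Hu et al. (2026) determined the optimal size up to logarithms. Huang et al. (2023) studied small dimensions. Those sizes involve neither $\log n$ nor an exponential in $k$.

For arbitrarily oriented flats and $z$ not an even integer, Li et al. (2021) proved a lower bound of about $jk/\epsilon^2$ bits. Our proof of Theorem 1(c) borrows their use of the Hamming cube and of nearly orthogonal copies. The exponent $2D/(D+3)$ is known for hinge-loss queries in $\mathbb R^D$ (Li et al., 2023), following work on zonoids (Bourgain et al., 1989; Matoušek, 1996). These results use queries that are not axis-aligned.

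Our isolation of blocks and truncation by a parallel flat come from Anonymous (2027). We combine them with the Fourier method of Beck (1987). The upper bounds use the peeling of Varadarajan & Xiao (2012), a slab recursion in the spirit of Edwards & Varadarajan (2005), and the standard halving and multilevel techniques of geometric discrepancy and range searching (Matoušek, 1993; 1999).

## 2 PRELIMINARIES

**Notation.** The *locations* of a multiset are its distinct points. Sums over a multiset count multiplicity. We write $s_+=\max\{s,0\}$, and $\log$ has base 2.

For a real matrix $A$, $\gamma_2(A)$ is the least $\gamma$ such that $A_{hy}=\langle p_h,p'_y\rangle$ for vectors with $\|p_h\|_2\le\gamma$ and $\|p'_y\|_2\le1$. For a family of functions on a finite set, $\gamma_2$ is the supremum over finite subfamilies, viewed as rows. It is subadditive under sums and unions of families. Signed mixtures of total mass one do not increase it.

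We use three known facts.

- **(P1)** Any $s$ polynomials of degree at most two in $e$ variables have at most $(Cs)^e$ sign patterns, where $C$ is absolute (Warren, 1968).
- **(P2)** $\gamma_2(A)$ is the maximum trace norm of $(\sqrt{\nu_h\mu_y}A_{hy})$ over probability vectors $\nu,\mu$ (Lee et al., 2008).
- **(P3)** If $A$ has $M$ rows, some sign vector $\chi$ satisfies $\|A\chi\|_\infty\lesssim\gamma_2(A)\sqrt{\log 2M}$ (Banaszczyk, 1998; see Matoušek et al., 2020).

**Lemma 3.** *Suppose that for every distribution $\nu$ on the rows, $A=\sum_sT_s$, where every column of $T_s$ has $L_2(\nu)$-norm at most $e_s$ and $\sum_se_s\sqrt{\operatorname{rank}T_s}\le\Gamma$. Then $\gamma_2(A)\le\Gamma$.*

*Proof.* After the rescaling in (P2), $T_s$ has Frobenius norm at most $e_s$. Its trace norm is thus at most $e_s\sqrt{\operatorname{rank}T_s}$. □

## 3 UPPER BOUNDS ON CORESET SIZE

We first reduce relative error to additive error for truncated costs, and then bound the discrepancy of those costs. Omitted proofs are in Appendix A. For $D\ge1$, put

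$$\theta(D)=\min\left\{1,\max\left\{\frac3D,\frac{k+1}{kc}\right\}\right\},\qquad\beta(D)=\frac2{1+\theta(D)}.$$

The exponent in Theorem 2 is $\beta(j)$.

**Theorem 4.** *Let $k\ge2$, $\epsilon\in(0,1/4)$ and $n\ge16$. Then*

*(a) $\mathrm{CS}(n,\epsilon)\le\widetilde O_{d,k,z}(\epsilon^{-\beta(d)})\log n$;*

*(b) $\mathrm{CS}(n,\epsilon)\le\widetilde O_{j,k,z}(\epsilon^{-\beta(j)})\log n+(d\epsilon^{-1}\log\log n)^{O_{j,k,z}(1)}$.*

### 3.1 From relative to additive error

Let $\Phi_D$ consist of the functions on $\mathbb R^D$ of the form

$$\phi=\min_{i\le k}q_i^{z/2},\qquad q_i(y)=\|y_{I_i}-a_i\|_2^2+b_i^2,$$

where $I_i\subseteq[D]$, $|I_i|\le c$ and $b_i\ge0$. Every query cost lies in $\Phi_d$, and its restriction to a flat lies in $\Phi_j$. In the next three lemmas, constants depend only on $D,k,z$.

**Lemma 5.** *Every multiset $Y\subset\mathbb R^D$ of at most $n$ points can be partitioned into $O(\log n)$ groups $G$ such that*

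$$\sum_G|G|\max_G\phi\lesssim\phi(Y)\qquad\text{for all }\phi\in\Phi_D.$$

It therefore suffices to approximate each group with additive error $\epsilon|G|\max_G\phi$.

### 3.2 Factorization of truncated costs

Let $\Psi_D=\{\min\{1,\phi/r^z\}:\phi\in\Phi_D,\ r>0\}$. This family contains the constant $1$.

**Lemma 6.** *On any $N\ge4$ points of $\mathbb R^D$, the family $\Psi_D$ has $\gamma_2\le N^{(1-\theta(D))/2}\log^{O(1)}N$.*

The two terms in $\theta(D)$ come from two descriptions of a truncated cost. For $z=2$ it is continuous and piecewise quadratic, which gives $3/D$. It can also be expressed through averages of products of at most $k$ indicators of balls in dimension at most $c$, which gives $(k+1)/(kc)$.

### 3.3 From factorization to coreset size

**Lemma 7.** *Every finite multiset $G\subset\mathbb R^D$ has random weights $w_y\ge0$ with $\mathbb Ew_y=1$ such that, in every outcome, $\widetilde O(\epsilon^{-\beta(D)})$ weights are nonzero, $\sum_yw_y\le2|G|$, and*

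$$\Big|\sum_{y\in G}(w_y-1)\phi(y)\Big|\le\epsilon|G|\max_G\phi\qquad\text{for all }\phi\in\Phi_D.$$

*Proof.* Consider $N$ points. For fixed index sets and $u\in[N]$, the condition $\psi(y)\ge u/N$ is a conjunction of quadratic inequalities in the parameters $a_i,b_i,r$ of $\psi\in\Psi_D$. By (P1), some $N^{O(1)}$ members of $\Psi_D$ approximate all the others within $1/N$ on these points. Lemma 6 and (P3) then give signs with

$$\Big|\sum_y\chi_y\psi(y)\Big|\le Ne(N)\quad(\psi\in\Psi_D),\qquad e(N)=N^{-1/\beta(D)}\log^{O(1)}N.$$

Start with unit weights. While more than $N^*$ points remain, find such signs, keep one of the two sign classes uniformly at random, and double its weights. This preserves expectations.

Since $1\in\Psi_D$, each round keeps at most two thirds of the points when $N^*$ is large. Thus some $N^*=\widetilde O(\epsilon^{-\beta(D)})$ makes the sum of $e(N)$ over all rounds at most $\epsilon/2$. A round changes each weighted sum of $\psi$ by at most $e(N)$ times the current total weight. The total weight therefore stays below $2|G|$, and the accumulated error is at most $\epsilon|G|$. Finally, take $r^z=\max_G\phi$; if this is zero, there is nothing to prove. □

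Applying Lemma 7 to the groups of Lemma 5, with $D=d$ and a rescaled $\epsilon$, proves Theorem 4(a). For part (b), we apply both lemmas after projecting onto an optimal solution. The errors caused by projection cancel across groups because the weights are independent and unbiased; see Appendix A.3.

## 4 LOWER BOUNDS ON CORESET AND SKETCH SIZE

Call a multiset $X$ with $M$ locations *$\epsilon$-hard* if every real function $v$ on its locations that satisfies

$$\Big|\sum_{x\in X}v_x\phi_F(x)\Big|\le2\epsilon\,\phi_F(X)\qquad\text{for all }F\tag{1}$$

has $|v_x|\ge1$ at no more than $M/4$ locations.

**Lemma 8.** *If $X$ is $\epsilon$-hard, each of its $\epsilon$-coresets has at least $3M/4$ points. Moreover, suppose that every submultiset $X'$ is encoded so that a decoder who knows $X$ can estimate all $\phi_F(X')$ within a factor $1\pm\epsilon$. Then at least $2^{M/6}$ different encodings occur.*

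*Proof.* For a coreset, let $1+v_x$ be the weight placed at $x$ divided by the multiplicity of $x$. Then (1) holds, and $v_x=-1$ at every omitted location.

Next consider the $2^M$ submultisets that keep or delete each location entirely. If two share an encoding, the difference of their indicators satisfies (1). They therefore differ in at most $M/4$ locations. A Hamming ball of that radius has at most $2^{5M/6}$ elements. □

The coreset bound persists when repeated points are moved slightly apart. Otherwise, a limit of smaller coresets would be a coreset of $X$; their weights are bounded, as a distant query shows. Unlike Anonymous (2027), we make no claim about aspect ratio.

Each of the next three theorems constructs an $\epsilon$-hard multiset in $\mathbb R^d$ with at most $n$ points. Complete proofs are in Appendix B.

**Theorem 9.** *Let $m,t\ge1$ satisfy $t\le c$, $mt\le j$ and $m\le k-2$, and put $B=\binom{j-mt+k-m-2}{k-m-2}$. For $\epsilon\le\epsilon_0(m,t,z)$ and $n\ge(B/\epsilon^2)^2$, there is such a multiset with*

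$$M\gtrsim_{m,t,z}B\,\epsilon^{-2mt/(mt+m+2)}\log n.$$

*Proof sketch.* Give each of $m$ flats its own $t$ coordinates of a grid. Varying the truncation radius yields a smoothed product of $m$ ball indicators. Their Fourier transforms multiply, while the loss from smoothing is paid only once. We then place $\Theta(B\log n)$ copies of the grid so that differences of queries examine one copy at a time.

**Theorem 10.** *For $k\ge3$, $\epsilon\le10^{-3}$ and $n\ge(k^{j+1}/\epsilon)^2$, there is such a multiset with $M\gtrsim_jk^{j+1}\epsilon^{-1}\log n$.*

*Proof sketch.* Put $\Theta(k)$ geometric sequences of length $\Theta(1/\epsilon)$ on a line. Truncated costs count the points at one scale in any chosen subfamily of the sequences. There is room for $\Theta_j(k^j\log n)$ copies.

**Theorem 11.** *Fix $k\ge2$ and $z\ge1$, and let $\zeta=\max\{1,z/4\}$. There is $C=C(k,z)$ with the following property. For $\epsilon\le1/C$, $j\ge C\log(1/\epsilon)$, $d\ge2j$ and $n\ge(j/\epsilon)^C$, there is such a multiset with*

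$$M\ge\frac{j^{k-2+\zeta}(j+\log n)}{\epsilon^2\log^C(j/\epsilon)}.$$

*Proof sketch.* The coordinates constrained by one flat select a block and also measure Hamming distance inside it. Varying the truncation gives indicators of Hamming spheres. For $z>4$, blocks may share coordinates, which allows more of them.

## AI USE STATEMENT

This manuscript was written by an AI system. Its proofs have not been checked by a human.

## A PROOFS FOR THE UPPER BOUNDS

### A.1 Proof of Lemma 5

A *slab* of radius $r$ is a set $\{y:|y_e-a|\le r\}$. We claim that every nonempty finite $Y\subset\mathbb R^D$ has a nonempty subset $Q$ of size $O(1)$ with the following property. If at most $k$ slabs of radius $r$ cover $Q$, then the concentric slabs of radius $5r$ cover $Y$.

We use induction on $D$; for $D=0$ the claim is vacuous. Put $\delta(x,y)=\min_e|x_e-y_e|$. Choose $y^0\in Y$ arbitrarily. For $s=1,\dots,k$, choose $y^s$ to maximize $\min_{i<s}\delta(y^s,y^i)$, and let $\rho$ be the last maximum. These $k+1$ points are pairwise at least $\rho$ apart in every coordinate. The sets

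$$Y_{i,e}=\{y\in Y:|y_e-y^i_e|\le\rho\},\qquad 0\le i<k,\ e\in[D],$$

cover $Y$. Let $Q$ consist of $y^0,\dots,y^k$ and the subsets obtained by induction from each $Y_{i,e}$, ignoring coordinate $e$.

If $k$ slabs cover $Q$, two of the $y^s$ share a slab, so $\rho\le2r$. If a slab in direction $e$ meets $Y_{i,e}$, its enlargement covers $Y_{i,e}$, because $r+2\rho\le5r$. Otherwise, the subset chosen from $Y_{i,e}$ is covered by slabs in other directions, and induction applies. This proves the claim.

Now let $\phi\in\Phi_D$ and $r^z=\max_Q\phi$. Suppose that some $y\in Y$ has $\phi(y)>(25D+1)^{z/2}r^z$. Every $i$ with $b_i\le r$ then has a coordinate $e\in I_i$ with $|y_e-a_{i,e}|>5r$. The corresponding slabs of radius $r$ cover $Q$, but their enlargements miss $y$. This contradicts the claim, so $\max_Y\phi\lesssim\max_Q\phi$.

Remove such subsets $Q_1,Q_2,\dots$ successively until $Y$ is exhausted. Let $G_u$ be the union of the $Q_s$ with $2^u\le s<2^{u+1}$. For $u\ge1$, each of the $2^{u-1}$ sets $Q_s$ in $G_{u-1}$ satisfies $\max_{G_u}\phi\lesssim\phi(Q_s)$. Hence $|G_u|\max_{G_u}\phi\lesssim\phi(G_{u-1})$. Also $|G_0|\max_{G_0}\phi\lesssim\phi(G_0)$. Summing proves the lemma. □

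### A.2 Proof of Lemma 6

Let $Y$ be the point set. In this proof, $\lessapprox$ hides constants and powers of $\log N$.

**Reduction to one shape.** The function $f(s)=(1-s^{z/2})_+$ satisfies, by Taylor's formula at $1$,

$$f(s)=\tfrac z2(1-s)_++\int_0^1uf''(u)\,(1-s/u)_+\,du,\qquad\int_0^1u|f''(u)|\,du=|z/2-1|.$$

Since $1-\psi=f(\min_iq_i/r^2)$ and all radii are allowed, it suffices to treat $z=2$. By inclusion–exclusion, $1-\psi$ is then a signed sum of $2^k-1$ functions of the form

$$H=\Big(1-\max_{i\le m}q_i/r^2\Big)_+,\qquad m\le k.$$

We may fix $I_1,\dots,I_m$ and delete all coordinates outside their union. If none remain, $H$ is constant. Otherwise, $H$ is $(2/r)$-Lipschitz and is supported in a cube of side $2r$.

**Chains.** Consider at most $N$ points in $[0,1]^e$, where $e\le D$, and a distribution $\lambda$ on sets $\{P\le0\}$ with $\deg P\le2$. Define

$$\rho(y,y')=\|y-y'\|_\infty+\lambda\{E:\mathbf 1_E(y)\ne\mathbf 1_E(y')\}.$$

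A $2^{-\ell}$-separated subset has size $\lessapprox2^{e\ell}$. Indeed, draw $O(2^\ell\log N)$ sets from $\lambda$ and as many uniform thresholds in each coordinate. With positive probability they separate all pairs in the subset, and (P1) applies.

Choose a maximal separated subset $\mathcal N_\ell$ for each $\ell\ge0$. For a large $\ell$ it contains every point; set $y_\ell=y$ there. Going down, let $y_{\ell-1}$ be a nearest point of $\mathcal N_{\ell-1}$ to $y_\ell$, with a fixed rule for ties. Thus $y_\ell$ determines $y_{\ell-1}$, and

$$\rho(y_\ell,y_{\ell-1})\le2^{1-\ell},\qquad\rho(y,y_\ell)\le2^{1-\ell}.$$

**One scale.** Suppose that $Y$ lies in the unit cube and $r\in[1/4,1/2]$. Discard the functions $H$ that vanish on the cube. For the others, every $q_i$ is $O(1)$-bounded and $O(1)$-Lipschitz there. Fix a distribution $\nu$ on finitely many of them. We give two decompositions for Lemma 3.

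For the first, put $P_0=0$ and $P_i=1-q_i/r^2$. Let $\iota(y)$ be the least index with $H(y)=P_{\iota(y)}(y)$. It is determined by the comparisons $P_i(y)\le P_{i'}(y)$. Build chains from a uniformly random comparison of a $\nu$-random $H$, and put

$$T_0(y)=P_{\iota(y_0)}(y),\qquad T_\ell(y)=P_{\iota(y_\ell)}(y)-P_{\iota(y_{\ell-1})}(y).$$

These terms sum to $H(y)$. For fixed $y_\ell$, the term $T_\ell$ is quadratic in $y$, so its rank is $\lessapprox2^{D\ell}$. It is nonzero with $\nu$-probability $O(2^{-\ell})$. Its magnitude is also $O(2^{-\ell})$, since $P_{\iota(y_\ell)}$ and $H$ are Lipschitz and agree at $y_\ell$. Hence

$$\gamma_2\lessapprox\sum_\ell\sqrt{2^{-3\ell}\min\{N,2^{D\ell}\}}.\tag{2}$$

The second decomposition is needed only when $c\le D$. It starts from

$$H(y)=\int_0^1\prod_{i\le m}\mathbf 1[q_i(y)\le ur^2]\,du.$$

Let $\omega$ be the product of $\nu$ and the uniform distribution of $u$. Build chains on the projections of $Y$ to $I_1$, using the sets $\{q_1\le ur^2\}$ under $\omega$. They write the first indicator as a telescoping sum of terms $\Delta_1$ indexed by $\ell_1$. For $\ell_1=0$, the term is the indicator at the chain point of level $0$. Otherwise it is the difference of the indicators at levels $\ell_1$ and $\ell_1-1$.

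For each choice of the first $i-1$ levels and chain points, expand the $i$th indicator in the same way, using $\omega$ conditioned on $\Delta_1\cdots\Delta_{i-1}\ne0$. If this event is null, use any distribution. We obtain

$$H=\sum_{\ell_1,\dots,\ell_m}T_{\ell_1,\dots,\ell_m},\qquad T_{\ell_1,\dots,\ell_m}=\int_0^1\Delta_1\cdots\Delta_m\,du.$$

Fix a term $T$ and put $s=\sum_i\ell_i$. It has $\lessapprox2^{cs}$ distinct columns. The conditioning gives $\mathbb E_\nu|T(y)|\lesssim2^{-s}$. If $\ell_i\ge1$, then $\Delta_i\ne0$ forces $ur^2$ to lie between the values of $q_i$ at two consecutive chain points. Thus $|T(y)|\lesssim2^{-\max_i\ell_i}\le2^{-s/k}$. It follows that

$$\gamma_2\lessapprox\sum_s(s+1)^k\sqrt{2^{-(1+1/k)s}\min\{N,2^{cs}\}}.\tag{3}$$

In (2) and (3), indices above $2\log N$ contribute $O(1)$ to the sums. For the other indices use $\min\{N,x\}\le N^{1-\theta}x^\theta$. The better of the two bounds is some $\Gamma\lessapprox N^{(1-\theta(D))/2}$.

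**All scales.** Each $H$ is a sum of at most $2^D$ functions $\mathbf 1_QH$, where $Q$ is a half-open dyadic cube of side $s_Q\in(2r,4r]$. For each dyadic cube $Q$ meeting $Y$, define $y_Q\in Y$ by repeatedly passing to the child containing the most points of $Y$, with a fixed rule for ties. Put

$$A_Q=\{y\in Y\cap Q:\|y-y_Q\|_\infty>s_Q/N\}.$$

Descend through the cubes containing a fixed $y$. Whenever $y_Q$ changes, the number of points drops by a factor of at least two, so $y_Q$ takes $O(\log N)$ values. For each value, $y\in A_Q$ holds at only $O(\log N)$ scales. Thus $y$ belongs to $O(\log^2N)$ sets $A_Q$. On $Y$ we have

$$\mathbf 1_QH=H(y_Q)\mathbf 1_Q+\mathbf 1_{A_Q}\big(H-H(y_Q)\big)+O(1/N).$$

The sets $Y\cap Q$ are intervals in a common ordering, so the first family has $\gamma_2=O(\log N)$. For a fixed $Q$, the second has $\gamma_2\le\Gamma+1$ by rescaling. Placing these factorizations in orthogonal spaces gives $O((\Gamma+1)\log N)$ for all $Q$ together. The error terms have $\gamma_2=O(N^{-1/2})$. □

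### A.3 Proof of Theorem 4(b)

Constants now depend only on $j,k,z$. Let $\pi x$ be the projection of $x$ onto its nearest flat in an optimal solution. Put $\delta_x=\|x-\pi x\|_2^z$ and $\Delta=\sum_x\delta_x$, so that $\Delta\le\phi_F(X)$ for all $F$.

Apply Lemma 5 inside each of the $k$ flats. This partitions $X$ into $O(\log n)$ groups with

$$\sum_G|G|M_G(F)\lesssim\sum_x\phi_F(\pi x)\lesssim\phi_F(X),\qquad M_G(F)=\max_{x\in G}\phi_F(\pi x).\tag{4}$$

Let $N_1=\widetilde O(\epsilon^{-\beta(j)})\log n$ bound the total support produced by Lemma 7 on these groups. Put

$$K=(2/\epsilon)^z,\qquad\eta=\frac{\epsilon^2}{K^2d\log(N_1/\epsilon)}.$$

Call $x\in G$ *heavy* if $\delta_x|G|>\eta\Delta$, and *light* otherwise.

**Heavy points.** By (4), a heavy point satisfies

$$\phi_F(x)\lesssim M_G(F)+\delta_x\lesssim\frac{\delta_x}{\eta\Delta}\phi_F(X).$$

The ranges $\{x:\phi_F(x)/\delta_x\ge r\}$ have VC dimension $O(d)$ (Anonymous, 2027, Lemma 8). Consider the distribution on heavy points proportional to $\delta_x$. By the Vapnik–Chervonenkis theorem, some sample of size $(d/(\epsilon\eta))^{O(1)}$ approximates the probability of every such range within $\epsilon\eta$. Integrating over $r$ shows that the reweighted sample gives the cost of the heavy points with error $O(\epsilon)\phi_F(X)$.

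**Light points.** Apply Lemma 7 independently to the projected light points of each group. By (4), the error in their projected cost is $O(\epsilon)\phi_F(X)$. Define

$$e_F(x)=\big(\phi_F(x)-\phi_F(\pi x)\big)\,\mathbf 1[\phi_F(\pi x)<\epsilon^{-z}\delta_x].$$

When the indicator is zero, $|\phi_F(x)-\phi_F(\pi x)|\lesssim\epsilon\phi_F(\pi x)$. By (4), these differences contribute $O(\epsilon)\phi_F(X)$ under both the old and the new weights. When the indicator is one, both costs are at most $K\delta_x$.

It remains to bound $Z=\sup_F|\sum_x(w_x-1)e_F(x)|$, where sums now run over light points. Put $W_G=\sum_{x\in G}w_x\delta_x$. Then $W_G\le2\eta\Delta$ and $\mathbb E\sum_GW_G\le\Delta$.

Symmetrize with one random sign per group, and condition on $w$. For each of the at most $N_1$ points in the support, record the indicator. If it is one, also record both costs rounded down to multiples of $\epsilon\delta_x$. For each choice of index sets, these records are determined by $O(N_1K/\epsilon)$ quadratic inequalities in at most $kd$ variables. By (P1), there are $\exp(O(d\log(N_1/\epsilon)))$ records in total. Queries with the same record have values $e_F(x)$ within $2\epsilon\delta_x$ of each other. The maximal inequality for finitely many Rademacher sums gives

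$$\mathbb EZ\lesssim\epsilon\,\mathbb E\sum_GW_G+K\,\mathbb E\sqrt{d\log(N_1/\epsilon)\sum_GW_G^2}\lesssim\epsilon\Delta.$$

Fix an outcome with $Z\lesssim\epsilon\Delta$ and rescale $\epsilon$. The heavy sample accounts for the additive term in the theorem. □

## B PROOFS FOR THE LOWER BOUNDS

All instances lie in $\mathbb R^{j+1}\times\{0\}^{c-1}$. On this subspace, $\|x_I-a\|_2$ is the distance to a flat whenever $I\subseteq[j+1]$ and $1\le|I|\le c$: require $c-|I|$ of the unused coordinates to vanish. We describe a flat by its constraints on the first $j+1$ coordinates. A query with fewer than $k$ flats is completed by repetition.

### B.1 Combining copies of one instance

A *bump* of radius $r$ with $m$ flats is a function on $\mathbb R^D$ of the form

$$h_r(y)=\big(1-g(y)^z/r^z\big)_+,$$

where $g$ is a minimum of at most $m$ functions $\|y_I-a\|_2$ with $1\le|I|\le c$. For $r<r'$ and a common $g$,

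$$r'^zh_{r'}(y)-r^zh_r(y)=\int_r^{r'}zs^{z-1}\mathbf 1[g(y)\le s]\,ds.\tag{5}$$

A finite set $Y\subset[0,1]^D$ is *$(m,\eta)$-rigid* if, for some $r_0\in(0,1]$, the following holds. Whenever $|\sum_yv_yh(y)|\le\eta|Y|$ for all bumps $h$ with $m$ flats and radius in $[r_0,1]$, at most $|Y|/4$ entries satisfy $|v_y|\ge1$.

A set $P\subset\mathbb Z^{j'}$ is a *$k'$-address set* if, for every $p\in P$, at most $k'$ axis-parallel hyperplanes with integer offsets cover $P\setminus\{p\}$ and miss $p$. We use two examples from Anonymous (2027).

- The $\binom{j'+k'-1}{k'}$ nonnegative vectors with sum $k'$. Use the hyperplanes $x_i=s$ for $0\le s<p_i$.
- The grid $[1+\lfloor k'/j'\rfloor]^{j'}$. Use the grid hyperplanes $x_i=s$ for $s\ne p_i$.

**Lemma 12.** *Let $1\le D\le j$, let $Y\subset[0,1]^D$ be $(m,12\epsilon)$-rigid, and let $P\subset\mathbb Z^{j+1-D}$ be a $(k-m-2)$-address set. For every integer $L\ge1$, there is an $\epsilon$-hard multiset with $|P||Y|L$ locations and fewer than $|P||Y|2^L$ points.*

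*Proof.* Put $\Lambda=24/r_0$. For $p\in P$ and $\ell\in[L]$, the block $(p,\ell)$ consists of the locations

$$\big(\Lambda^Lp,\ \Lambda^\ell(y+5\cdot\mathbf 1)\big)\in\mathbb R^{j+1},\qquad y\in Y,$$

each with multiplicity $2^{L-\ell}$.

Fix a block $(p,\ell)$ and a bump $h$ of radius $r\in[r_0,1]$, and put $\rho=\Lambda^\ell r$. Let $F^0$ consist of the scaled address hyperplanes for $p$, the flat $x_1=\Lambda^Lp_1+\rho$, and the flat $x_{j+1}=0$.

Under $F^0$, points with other addresses cost zero. A point of block $(p,\ell')$ costs $\rho^z$ if $\ell'\ge\ell$. If $\ell'<\ell$, it costs at most $(6\Lambda^{\ell'})^z\le4^{\ell'-\ell}\rho^z$. Summing two geometric series gives

$$\phi_{F^0}(X)\le3\cdot2^{L-\ell}|Y|\rho^z.$$

We may assume that every flat $y_I=a$ of $h$ has $a\in[-1,2]^I$, since other flats do not affect $h$ on $Y$. Form $F^1$ by adding to $F^0$ the images of these flats under $y\mapsto\Lambda^\ell(y+5\cdot\mathbf 1)$, acting on the last $D$ of the $j+1$ coordinates. This uses at most $k$ flats.

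The added offsets lie in $[4\Lambda^\ell,7\Lambda^\ell]$. The corresponding coordinates are at most $\Lambda^\ell/4$ at lower levels and at least $120\Lambda^\ell$ at higher levels. The added flats are therefore farther than $\rho$ from every other level. Hence $\phi_{F^0}-\phi_{F^1}$ equals $\rho^zh(y)$ on block $(p,\ell)$ and vanishes on all other blocks.

Apply (1) to both queries and subtract. Since $\phi_{F^1}\le\phi_{F^0}$, the restriction of $v$ to the block satisfies $|\sum_yv_yh(y)|\le12\epsilon|Y|$. Rigidity now applies to every block. □

### B.2 Proof of Theorem 9

Constants depend only on $m,t,z$. Put $D=mt$ and $\eta=12\epsilon$. For a large integer $R$, let

$$Y=\{0,1/R,\dots,(R-1)/R\}^D.$$

Write $y=(y^1,\dots,y^m)$ with $y^i\in\mathbb R^t$. Suppose that $|\sum_yv_yh(y)|\le\eta R^D$ for all bumps with $m$ flats and radius in $[1/4,1]$.

Let $\delta=1/(64\pi m\sqrt t\,R)$. For $r\in[1/4,1/2]$, define

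$$K_r(y)=\int_r^{r+\delta}zs^{z-1}\prod_{i=1}^m\mathbf 1[\|y^i\|_2\le s]\,ds,\qquad f_r(a)=\sum_{y\in Y}v_yK_r(y-a).$$

Inclusion–exclusion gives

$$\prod_i\mathbf 1[g_i\le s]=\sum_{\emptyset\ne T\subseteq[m]}(-1)^{|T|+1}\mathbf 1\Big[\min_{i\in T}g_i\le s\Big].$$

By (5) and $t\le c$, the function $K_r(\cdot-a)$ is thus a combination of at most $2^{m+1}$ bumps, with coefficients in $[-1,1]$. Hence $|f_r|\lesssim\eta R^D$. Since $f_r$ is supported in $[-1,2]^D$,

$$\int_{1/4}^{1/2}\|f_r\|_{L_2}^2\,dr\lesssim\eta^2R^{2D}.\tag{6}$$

We next bound this integral from below. For $s\in[1/4,1]$, the standard Bessel asymptotics show that the ball of radius $s$ in $\mathbb R^t$ has Fourier transform

$$\pi^{-1}s^{\frac{t-1}2}\|\omega\|_2^{-\frac{t+1}2}\Big(\cos\big(2\pi s\|\omega\|_2-\tfrac{(t+1)\pi}4\big)+O(\|\omega\|_2^{-1})\Big).$$

Fix $\xi\in[R,2R]^D$, so that $R\le\|\xi^i\|_2\le2\sqrt tR$ for every $i$. For large $R$, the cosine at $\omega=\xi^i$ and $s=r$ has modulus below $1/(4m)$ for at most a $1/(2m)$ fraction of $r\in[1/4,1/2]$. Thus all $m$ cosines have modulus at least $1/(4m)$ for at least half of these $r$.

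On $[r,r+\delta]$, each cosine changes by at most $1/(16m)$. For such $r$ and large $R$, each of the $m$ ball transforms therefore keeps its sign on this interval and has modulus $\gtrsim R^{-(t+1)/2}$. There is no cancellation in the integral over $s$, so

$$\int_{1/4}^{1/2}|\widehat K_r(\xi)|^2\,dr\gtrsim R^{-2-m(t+1)}=R^{-D-m-2}.$$

Let $V(\xi)=\sum_yv_ye^{-2\pi\mathrm i\langle\xi,y\rangle}$. Since $K_r$ is even, $\widehat f_r=V\widehat K_r$. Orthogonality gives $\int_{[R,2R]^D}|V|^2=R^D\|v\|_2^2$. By Plancherel's theorem, the left side of (6) is $\gtrsim R^{-m-2}\|v\|_2^2$. We conclude that

$$\|v\|_2^2\le C\eta^2R^{D+m+2}\,|Y|$$

for a constant $C\ge1$.

Take the largest $R$ with $C\eta^2R^{D+m+2}\le1/4$. It is large enough when $\epsilon\le\epsilon_0$. Then $Y$ is $(m,\eta)$-rigid, $|Y|\asymp\epsilon^{-2D/(D+m+2)}$ and $|Y|\le\epsilon^{-2}$. Apply Lemma 12 with $L=\lfloor\frac12\log n\rfloor$ and the first address set, which has size $B$. □

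### B.3 Proof of Theorem 10

Put $m=\lceil(k-2)/2\rceil$, $\eta=12\epsilon$ and $N=\lfloor1/(48\eta)\rfloor\ge1$. Let $Y$ consist of the $mN$ points

$$y_{i,s}=(i+4^{-s})/m,\qquad0\le i<m,\quad2\le s\le N+1.$$

For a nonempty $T\subseteq\{0,\dots,m-1\}$, let $g$ be the distance to $\{i/m:i\in T\}$. Take $r=4^{-s}/m$. No value of $g$ on $Y$ lies in $(r,2r)$. By (5),

$$\frac{2^zh_{2r}-h_r}{2^z-1}(y_{i,s'})=\mathbf 1[i\in T,\ s'\ge s].$$

The absolute values of the two coefficients sum to at most $3$.

Suppose that $v$ satisfies the hypothesis of rigidity with $r_0=4^{-N-1}/m$. Subtracting the identities for consecutive $s$ gives $|\sum_{i\in T}v_{i,s}|\le6\eta mN$; for $s=N+1$, no subtraction is needed. Choose $T$ to be the positive entries and then the negative entries, and sum over $s$. This yields

$$\|v\|_1\le12\eta mN^2\le|Y|/4.$$

Thus $Y$ is $(m,\eta)$-rigid and has $\Omega(k/\epsilon)$ points. Apply Lemma 12 with $D=1$, $L=\lfloor\frac12\log n\rfloor$ and the grid address set in $\mathbb Z^j$. That set has size $\Omega_j(k^j)$ and at most $k^j$. □

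### B.4 Proof of Theorem 11

Let $t$ be the largest integer with $2^tt^{C_0}\le\epsilon^{-2}$, where $C_0=C_0(z)$ is large. For small $\epsilon$ we have $2\le t\le2\log(1/\epsilon)$. Put $J=\lfloor j/(k(2t+2))\rfloor\ge1$. Within the first $j$ coordinates, reserve $k$ *parts*, each made of $J$ *slots* of $2t+2$ coordinates.

**A set family.** We need a family $\mathcal A$ of $h$-subsets of $[J]$, for some $h$, such that $|\mathcal A|\ge J^\zeta/t^{O_z(1)}$ and, for every $A\in\mathcal A$,

$$(t+2)|A\cap A'|\le h\quad(A'\ne A),\qquad\sum_{A'\in\mathcal A}|A\cap A'|^{z/2}\lesssim_zh^{z/2}.\tag{7}$$

If $z\le4$ or $\sqrt J<2z(t+2)$, take all singletons. Otherwise we use the design of Nisan & Wigderson (1994). Choose a prime $h\in[\sqrt J/2,\sqrt J]$, identify $\mathbb F_h^2$ with a subset of $[J]$, and take the graphs of $\lfloor h^{z/2}\rfloor$ polynomials of degree less than $\lceil z/2\rceil$. Two graphs share fewer than $z$ points and $h\ge z(t+2)$, so (7) holds.

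**The first instance.** For $u\in\{0,1\}^t$, let $e(u)=(u,\mathbf 1-u,1,1)$. For $A\in\mathcal A$ and $b=(b_2,\dots,b_k)\in[J]^{k-1}$, define $x(A,b,u)$ as follows. In part $1$, put $e(u)$ in every slot of $A$. In part $i\ge2$, put $\sqrt h\,(1,\sqrt2,\dots,\sqrt{2t+2})$ in slot $b_i$. All other coordinates are zero. The $2^t$ points with a given $(A,b)$ form a block.

Fix a block $(A,b)$, a vector $u'\in\{0,1\}^t$ and an integer $1\le\tau\le t+3$. Define a query by requiring the following coordinates to vanish.

- Flat $1$: the support of $e(\mathbf 1-u')$ in every slot of $A$. These are $h(t+2)\le j\le c$ coordinates.
- Flat $i$, for $1<i<k$: the last coordinate of slot $b_i$ in part $i$.
- Flat $k$: coordinate $\tau$ of slot $b_k$ in part $k$.

Its cost $\phi_\tau$ vanishes at $x(A',b',u)$ if $b'\ne b$. Otherwise,

$$\phi_\tau(x(A',b,u))=\min\big\{|A\cap A'|\,(2+|u\oplus u'|),\ \tau h\big\}^{z/2},\tag{8}$$

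where $|u\oplus u'|$ is the Hamming distance. By (7),

$$\phi_\tau(X)\le t^{O_z(1)}2^th^{z/2}.\tag{9}$$

For $\tau\ge2$, put

$$E_\tau=\frac{\phi_\tau-\phi_{\tau-1}}{h^{z/2}\big(\tau^{z/2}-(\tau-1)^{z/2}\big)}.$$

The denominator is at least $h^{z/2}/(2\sqrt\tau)$. On the chosen block, $E_\tau=\mathbf 1[2+|u\oplus u'|\ge\tau]$. On the other blocks it vanishes, because (7) makes their costs independent of $\tau$. Hence, for $0\le s\le t$, the function $E_{s+2}-E_{s+3}$ is the indicator of the points of the chosen block with $|u\oplus u'|=s$. By (1) and (9), the restriction of $v$ to this block satisfies

$$\Big|\sum_{u:\,|u\oplus u'|=s}v_u\Big|\le\epsilon\,t^{O_z(1)}2^t\qquad\text{for all }u'\text{ and }s.\tag{10}$$

Multiply these sums by $\mathrm i^s$ and add over $s$. The matrix $(\mathrm i^{|u\oplus u'|})$ is the $t$th tensor power of $\left(\begin{smallmatrix}1&\mathrm i\\\mathrm i&1\end{smallmatrix}\right)$, so it is $2^{t/2}$ times a unitary matrix. For large $C_0$, it follows that

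$$\sum_uv_u^2\le\epsilon^2t^{O_z(1)}2^{2t}\le2^t/4.$$

This holds for every block. The instance is therefore $\epsilon$-hard, and it has $|\mathcal A|J^{k-1}2^t\le n$ points, all distinct.

**The second instance.** Omit part $k$ and the index $b_k$. Put $\Lambda=(t+3)h|\mathcal A|$. For $\ell\in[L]$, take a copy of the remaining instance, scaled by $\Lambda^{2\ell}$, with multiplicity $\Lambda^{L-\ell}$.

To examine a block at level $\ell$, use the same first $k-1$ flats together with $x_{j+1}=\Lambda^{2\ell}\sqrt{\tau h}$. In units of $\Lambda^{2\ell z}$, the costs at level $\ell'$ are given by (8), with the first argument of the minimum multiplied by $\Lambda^{4(\ell'-\ell)}$.

At lower levels, the cost is independent of $\tau$. At higher levels, it is either always $0$ or always $(\tau h)^{z/2}$, so $E_\tau$ is independent of $\tau$. Thus $E_{s+2}-E_{s+3}$ still vanishes outside the chosen block.

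Now measure total cost in units of $\Lambda^{2\ell z}\Lambda^{L-\ell}$. Level $\ell-i$ contributes at most $\Lambda^{(1-2z)i}t^{O_z(1)}2^th^{z/2}$ for $i\ge0$. Level $\ell+i$ contributes at most $\Lambda^{-i}|\mathcal A|2^t(\tau h)^{z/2}$ for $i\ge1$. Summing gives (9) in these units, and (10) follows as before.

This instance is thus $\epsilon$-hard. It has $|\mathcal A|J^{k-2}2^tL$ locations and at most $|\mathcal A|J^{k-2}2^t\Lambda^L$ points. Since $\log\Lambda=O_z(\log j)$ and $n\ge(j/\epsilon)^C$, we may take $L=\Omega_z(\log n/\log j)$.

Finally, $J\gtrsim_kj/t$ and $2^t\ge\epsilon^{-2}/t^{O_z(1)}$. Whichever of the two instances has more locations proves the theorem. □
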